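# Interpolation by barycenters in metric spaces: variance inequalities and Kirszbraun's theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a variance inequality, required of every reweighting of a data set, allows one to interpolate the data by barycenters. Suppose that all finitely supported probability measures on a relatively compact subset $Z$ of a complete metric space satisfy a variance inequality with constant $K$ and exponent $\beta$. We prove that every $L$-Lipschitz map from a subset of a Hilbert space to $Z$ has an extension $g$, with values in the closure of the set of barycenters, such that $d(g(u),g(v))^2\le K(L\|u-v\|)^{2\beta}$. The exponent is optimal and, for $\beta=1$, so is the constant. For complete targets, a variant removes the assumption of a Lipschitz barycenter map from Mendel and Naor's extension theorem for barycentric spaces. We construct a compact barycentric space that has no such map.

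## 1 Introduction

Let $(S,d)$ be a complete metric space and $P$ a finitely supported probability measure on $S$. A barycenter of $P$ is a minimizer $b(P)$ of
$$F_P(b)=\int_S d(x,b)^2\,dP(x).$$
Ahidar-Coutrix, Le Gouic and Paris (2018) derive convergence rates for empirical barycenters from an entropy bound and from their Assumption (A1), the variance inequality
$$d(b,b(P))^2\le K\big(F_P(b)-F_P(b(P))\big)^\beta,\qquad b\in S.\tag{1.1}$$
They verify it on $(k,\alpha)$-convex sets, and in nonnegative curvature under an extendibility condition on geodesics.

Barycenters also serve to interpolate. Given values $f(a)\in S$ at finitely many sites $a$ of a Hilbert space, one predicts at a new site $u$ by
$$g(u)=b\Big(\sum_a w_a(u)\,\delta_{f(a)}\Big).$$
This suggests a question that does not seem to have been considered. *If (1.1) holds for all weights, can the weights be chosen so that $g$ interpolates the data, with a regularity that depends neither on the number of sites nor on the dimension?*

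We show that they can. If $f$ is $L$-Lipschitz, one can achieve
$$d(g(u),g(v))^2\le K\big(L^2\|u-v\|^2\big)^\beta,\tag{1.2}$$
with the same $K$ and $\beta$ as in (1.1). No curvature bound is needed, and $S$ need not be geodesic.

Inequality (1.1) holds for all $P$ with $K=\beta=1$ exactly when $S$ is CAT(0) (Sturm, 2003, Theorem 4.9). In that case, an extension satisfying (1.2) exists by the generalization of Kirszbraun's theorem (1934) due to Lang and Schroeder (1997). For other constants, the closest result we know is the following nonlinear form of a theorem of Ball (1992). Its terminology is recalled in Appendix A.

**Theorem** (Corollary 1.12 in Mendel and Naor, 2013). *Let $X$ have Markov type $p$ with constant $M$. Let $S$ be $p$-barycentric with constant $C$, through a barycenter map that is $\Gamma$-Lipschitz for the Wasserstein distance $W_p$. Then an $L$-Lipschitz map from a finite subset of $X$ to $S$ extends to any larger finite subset with Lipschitz constant $O(\Gamma^2CML)$.*

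The Lipschitz property is used there twice, to prove metric Markov cotype and in a duality step. A variance inequality does not provide it. We replace both uses by one application of Brouwer's theorem, which selects the barycentric weights and the dual weights together. For complete $S$, the bound becomes $(M+2)CML/M=(M+2)CL$, with no continuity assumption on the barycenter map.

Section 2 states the extension theorems, and Section 3 applies them. Section 4 shows that (1.2) is optimal and that a barycentric space may have no Lipschitz barycenter map at all. All proofs are in Section 5.

## 2 Extension results

Throughout, $S$ is complete and measures on $S$ are finitely supported probability measures. We allow any power $p\ge1$ and write $F_P(b)=\int d(x,b)^p\,dP(x)$. Fix $K>0$ and $\beta\in(0,1]$, and set
$$\omega(t)=(t^p/K)^{1/\beta}.$$
We consider the following condition on a subset $Z\subset S$.

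**Assump. (V):** For every $P$ supported in $Z$, there is $b(P)\in S$ such that, for all $b\in S$,
$$\omega\big(d(b,b(P))\big)\le F_P(b)-F_P(b(P)).$$

For $p=2$ this is (1.1). The point $b(P)$ is the unique minimizer of $F_P$, and we denote the set of these points by $\mathrm{Bar}(Z)$.

**Assump. (C):** The set $Z$ is relatively compact, or the closed balls of $S$ are compact.

**Theorem 1.** *Let $(X,\rho)$ be a Hilbert space, or the Wasserstein space $(\mathcal P_2(H),W_2)$ over a separable Hilbert space. Let $A\subset X$ be nonempty and $f:A\to S$ be $L$-Lipschitz. Suppose that $Z=f(A)$ satisfies (V), with $p=2$, and (C). Then $f$ has an extension $g:X\to\overline{\mathrm{Bar}(Z)}$ such that*
$$d(g(u),g(v))^2\le K\big(L\rho(u,v)\big)^{2\beta},\qquad u,v\in X.$$
*In particular, $g$ is $\sqrt K L$-Lipschitz if $\beta=1$.*

**Theorem 2.** *Let $(X,\rho)$ have Markov type $p$ with constant $M$. Let $A\subset X$ be nonempty and $f:A\to S$ be $L$-Lipschitz. Suppose that $Z=f(A)$ satisfies (V), with the same $p$, and (C). Then $f$ has an extension $g:X\to\overline{\mathrm{Bar}(Z)}$ such that*
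$$d(g(u),g(v))^p\le K\big((M+2)L\rho(u,v)\big)^{p\beta},\qquad u,v\in X.$$

For example, nonnegatively curved Alexandrov spaces have Markov type 2 with $M\le1+\sqrt2$ (Ohta, 2009).

**Remark 3.** If $A$ is finite, then (C) holds and $\mathrm{Bar}(Z)$ is compact, so every $g(u)$ is a weighted barycenter of the data. The weights depend on the data and are not explicit. Assumption (C) serves only to pass from finite sets to infinite ones. We do not know whether it can be dropped.

## 3 Convexity, curvature and extendible geodesics

Assumption (V) follows from inequalities between pairs of points. The argument is that of Theorem 10 in Ahidar-Coutrix et al. (2018).

**Proposition 4.** *Suppose that, for all $y_0,y_1\in S$ and $s\in(0,1)$, there is $m\in S$ such that*
$$d(x,m)^p+G\le(1-s)\,d(x,y_0)^p+s\,d(x,y_1)^p\qquad\text{for all }x\in S,$$
*where $G$ is given throughout by one of the formulas*

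*(a) $G=s(1-s)\,\omega(d(y_0,y_1))$;*

*(b) $G=(1-s)\,\omega(d(m,y_0))+s\,\omega(d(m,y_1))$.*

*Then $Z=S$ satisfies (V).*

A $(k,\alpha)$-convex set satisfies (a) along geodesics, with $p=2$ and $\omega(t)=kt^\alpha/2$. Theorem 1 therefore gives the following.

**Corollary 5.** *Let $S$ be complete and $(k,\alpha)$-convex, with $k>0$ and $\alpha\ge2$. Let $X$ be as in Theorem 1. Every $L$-Lipschitz map from a subset of $X$ to $S$ whose image satisfies (C) has an extension $g$ with*
$$\tfrac k2\,d(g(u),g(v))^\alpha\le L^2\rho(u,v)^2.$$

For the $k$-convex spaces of Ohta (2007), where $\alpha=2$, the Lipschitz constant thus grows by a factor of at most $\sqrt{2/k}$. Case (b) leads to the announced improvement.

**Corollary 6.** *Let $S$ be complete and $p$-barycentric with constant $C$.*

*(i) If $X$ has Markov type $p$ with constant $M$, every $L$-Lipschitz map from a subset of $X$ to $S$ whose image satisfies (C) has an $(M+2)CL$-Lipschitz extension.*

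*(ii) $S$ has metric Markov cotype $p$ with constant at most $c_pC$, where $c_p$ depends only on $p$.*

For complete spaces, part (ii) removes the Lipschitz assumption from Theorem 1.5 of Mendel and Naor (2013).

**Example 7** (Positive upper curvature bound). In a complete CAT(1) space, a closed ball of radius $r<\pi/2$ satisfies (1.1) for all $P$, with $\beta=1$ and $K=K(r)$ (Boukhateb et al., 2026, Proposition 4.6; see also Schötz, 2026, Theorem A.2). Theorem 1 applies with $S$ equal to this ball, although squared distances need not be convex on it.

**Example 8** (Nonnegative curvature). Suppose that every $P$ on a finite set $Z$ satisfies the extendibility hypotheses of Theorem 18 in Ahidar-Coutrix et al. (2018), with the same $\lambda>0$. Then Theorem 1 yields a barycentric interpolation with Lipschitz constant $\sqrt{1+1/\lambda}\,L$.

Alternatively, let $S$ be the Wasserstein space over a Euclidean ball. Let $Z$ consist of measures satisfying conditions (1)–(4) of Assumption 1.3 in Carlier et al. (2022), with fixed constants. These conditions cover measures with convex support on which the density is bounded above and below. Their Theorem 2.1, applied at the barycenter, gives (V) with $p=2$ and $\beta=1/3$. Lipschitz data in $Z$ therefore have a $1/3$-Hölder interpolation by Wasserstein barycenters, uniformly in the number of sites and the dimension of $X$.

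## 4 Optimality and Lipschitz barycenter maps

**Theorem 9.** *Let $p=2$.*

*(i) For every $K\ge1$, there is a metric on $S=\mathbb R$, bi-Lipschitz equivalent to the usual one, that satisfies (V) with constant $K$ and $\beta=1$, and for which the factor $\sqrt K$ in Theorem 1 cannot be reduced.*

*(ii) For every $\beta\in(0,1)$, the closed unit ball $S$ of $\ell_{2/\beta}$ satisfies (V) with exponent $\beta$ and some $K$. Let $\Omega$ be nondecreasing, with $\Omega(0+)=0$. If every $1$-Lipschitz map from a finite subset of $\ell_2$ to $S$ has an extension with modulus of continuity $\Omega$, then $\Omega(t)\ge ct^\beta$ for some $c>0$ and all small $t$.*

The next result shows that Corollary 6 covers spaces outside the scope of the theorem quoted in the introduction.

**Theorem 10.** *For every $C>1$, there is a compact metric space that is $2$-barycentric with constant $C$ and has no $W_q$-Lipschitz barycenter map for any $q\in[1,\infty)$.*

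Such a space must fail Markov type 2, by another consequence of our method.

**Proposition 11.** *Let $S$ be compact, have Markov type $2$ with constant $M$, and satisfy (V) with $p=2$ and $\beta=1$. Then $S$ has a barycenter map that is $(M+2)\sqrt K$-Lipschitz for $W_2$.*

## 5 Proofs

### 5.1 Proof of Theorems 1 and 2

We need three lemmas. First note that (V), applied to a Dirac mass, gives
$$\omega(d(z,b))\le d(z,b)^p,\qquad z\in Z,\ b\in S.\tag{5.1}$$

**Lemma 12.** *If $Z$ satisfies (V) and has diameter $D<\infty$, then for $P,P'$ supported in $Z$,*
$$\omega\big(d(b(P),b(P'))\big)\le p(2D)^{p-1}W_1(P,P').$$
*In particular, $\mathrm{Bar}(Z)$ is relatively compact if $Z$ is, and compact if $Z$ is finite.*

*Proof.* Since $F_P(b(P))\le D^p$, the point $b(P)$ lies within $2D$ of every point of $Z$. Hence $d(\cdot,b(P))^p$ is $p(2D)^{p-1}$-Lipschitz on $Z$. Adding (V) for $P$ and for $P'$ gives
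$$2\omega\big(d(b(P),b(P'))\big)\le\int\big(d(x,b(P'))^p-d(x,b(P))^p\big)\,d(P-P')(x),$$
and the inequality follows. The measures on a totally bounded set form a totally bounded set for $W_1$, and those on a finite set form a compact one. This gives the last statement. ∎

**Networks.** Let $V=A\sqcup U$, with $A$ and $U$ finite and nonempty. A *network* is a symmetric nonnegative matrix $(h_{ij})_{i,j\in V}$ that vanishes on the diagonal and on $A\times A$, and satisfies $\kappa_u:=\sum_{a\in A}h_{ua}>0$ for all $u\in U$. Below, $a,a'$ range over $A$, the indices $u,v$ over $U$, and $i,j$ over $V$. Put
$$\Delta\phi(i)=\sum_jh_{ij}(\phi(j)-\phi(i)).$$
Let $\psi_a$ be the function that equals $\mathbf 1_{\{a\}}$ on $A$ and satisfies $\Delta\psi_a=0$ on $U$.

To see that $\psi_a$ exists and is unique, choose $t>0$ with $\sum_vh_{uv}\le t\kappa_u$ for all $u$. Let $Q$ be the stochastic matrix on $U$ with $Q_{uv}=h_{uv}/(t\kappa_u)$ for $u\ne v$. The equation for $\psi_a$ reads $((1+t)I-tQ)\psi_a=(h_{ua}/\kappa_u)_u$. Its solution is
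$$\psi_a(u)=\sum_vR_{uv}\frac{h_{va}}{\kappa_v},\qquad R=\sum_{n\ge0}\frac{t^n}{(1+t)^{n+1}}Q^n.\tag{5.2}$$
Both $Q$ and $R$ are stochastic and reversible for $\kappa$. In particular, $\psi_a\ge0$ and $\sum_a\psi_a=1$. Define
$$c_{aa'}=\sum_uh_{a'u}\psi_a(u).$$

Let $\theta$ be a symmetric function on $V\times V$ that vanishes on the diagonal, and write $\theta_a=\theta(a,\cdot)$. Symmetry of $h$ gives $\sum_i\psi_a(i)\Delta\theta_a(i)=\sum_i\theta_a(i)\Delta\psi_a(i)$. Separating the terms with $i\in A$ and summing over $a$, we obtain
$$\sum_{a,u}\psi_a(u)\,\Delta\theta_a(u)+\sum_{a,u}h_{au}\,\theta(a,u)=\sum_{a,a'}c_{aa'}\,\theta(a,a').\tag{5.3}$$

The second lemma is the main step. Its proof follows the pattern of existence proofs for market equilibria (Debreu, 1956), with (V) in the role of Walras' law. Inequality (5.4) is an analog of the martingale inequalities of Pisier (1975) and Mendel and Naor (2013, Lemma 2.1).

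**Lemma 13.** *Let $f:A\to S$ be such that $f(A)$ satisfies (V). Let $\mathcal H$ be a nonempty compact convex set of networks, and let $(D_{ij})$ be real numbers. There exist $h\in\mathcal H$ and an extension $y:V\to\mathrm{Bar}(f(A))$ of $f$ such that*
$$\sum_{i,j}h_{ij}\,\omega(d(y_i,y_j))\le\sum_{a,a'}c_{aa'}\,d(y_a,y_{a'})^p,\tag{5.4}$$
*and such that $h$ maximizes $h'\mapsto\sum_{i,j}h'_{ij}r_{ij}$ over $\mathcal H$, where $r_{ij}=\omega(d(y_i,y_j))-D_{ij}$.*

*Proof.* Let $\Sigma$ be the simplex of probability vectors on $A$, and let $\mathcal C=\mathcal H\times\Sigma^U$. To $\xi=(h,(w_u)_u)\in\mathcal C$, associate
$$P_u=\sum_aw_u(a)\delta_{f(a)},\qquad y_u=b(P_u),\qquad y_a=f(a),$$
and
$$e_{ua}=\sum_jh_{uj}\Big(d(y_u,y_a)^p+\omega(d(y_u,y_j))-d(y_j,y_a)^p\Big).$$
By (V), for every $\xi$ and every $u$,
$$\sum_aw_u(a)e_{ua}=\sum_jh_{uj}\Big(F_{P_u}(y_u)+\omega(d(y_u,y_j))-F_{P_u}(y_j)\Big)\le0.\tag{5.5}$$

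The map $\Phi(\xi)=((r_{ij}),(e_{ua}))$ is continuous by Lemma 12. Let $\Pi$ be the Euclidean projection onto $\mathcal C$. By Brouwer's theorem, $\xi\mapsto\Pi(\xi+\Phi(\xi))$ has a fixed point. At this point,
$$\langle\Phi(\xi),\xi'-\xi\rangle\le0\qquad\text{for all }\xi'\in\mathcal C.$$
Varying only $h$ gives the maximizing property. Varying only $w_u$ gives $\max_ae_{ua}\le\sum_aw_u(a)e_{ua}$, so $e_{ua}\le0$ for all $u$ and $a$ by (5.5).

With $\theta(i,j)=d(y_i,y_j)^p$, these inequalities say that
$$\Delta\theta_a(u)\ge\sum_jh_{uj}\,\omega(d(y_u,y_j)).$$
Insert this in (5.3) and use $\sum_a\psi_a=1$. The first sum in (5.3) then dominates the terms with $i\in U$ on the left of (5.4). By (5.1), the second sum dominates the terms with $i\in A$. ∎

The third lemma concerns the domain. Say that $(X,\rho)$ has property $T_p(\Lambda)$ if, for every network and every map $x:V\to X$,
$$\sum_{a,a'}c_{aa'}\,\rho(x_a,x_{a'})^p\le\Lambda^p\sum_{i,j}h_{ij}\,\rho(x_i,x_j)^p.\tag{5.6}$$
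Part (ii) below adapts the use of Green's matrices in Ball (1992). Part (iii) adapts a lifting argument of Zolotov (2018).

**Lemma 14.** *(i) Hilbert spaces have $T_2(1)$.*

*(ii) Markov type $p$ with constant $M$ implies $T_p(M+2)$.*

*(iii) If $X$ has $T_2(\Lambda)$, so do the space of finitely supported probability measures on $X$, with the metric $W_2$, and its completion.*

*Proof.* (i) Let $\bar x_i=\sum_a\psi_a(i)x_a$ and $\theta(i,j)=\|\bar x_i-\bar x_j\|^2$. Since $\Delta\bar x=0$ on $U$, expanding the square gives $\Delta\theta_a(u)=\sum_jh_{uj}\theta(u,j)$. By (5.3), the left side of (5.6) equals $\sum_{i,j}h_{ij}\theta(i,j)$. Now $z=x-\bar x$ vanishes on $A$, so
$$\sum_{i,j}h_{ij}\langle\bar x_i-\bar x_j,z_i-z_j\rangle=-2\sum_i\langle\Delta\bar x(i),z_i\rangle=0.$$
Hence $\sum_{i,j}h_{ij}\theta(i,j)\le\sum_{i,j}h_{ij}\|x_i-x_j\|^2$.

(ii) Give the quadruple $(a',u,v,a)$ the mass $h_{a'u}R_{uv}h_{va}/\kappa_v$. By (5.2) and reversibility, the marginals on $(a',a)$, $(a',u)$, $(u,v)$ and $(v,a)$ are respectively
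$$c_{aa'},\qquad h_{a'u},\qquad\kappa_uR_{uv},\qquad h_{va}.$$
The geometric law in (5.2) has mean $t$. Markov type therefore gives
$$\sum_{u,v}\kappa_uR_{uv}\rho(x_u,x_v)^p\le M^pt\sum_{u,v}\kappa_uQ_{uv}\rho(x_u,x_v)^p=M^p\sum_{u,v}h_{uv}\rho(x_u,x_v)^p.$$
It remains to apply Minkowski's inequality to $\rho(x_{a'},x_a)\le\rho(x_{a'},x_u)+\rho(x_u,x_v)+\rho(x_v,x_a)$.

(iii) By density, we may assume that each $x_i$ is the empirical measure of some $z_i\in X^N$, with a common $N$. Give $X^N$ the metric $\rho_N$ whose square is the average of the squared coordinate distances. It has $T_2(\Lambda)$, and
$$W_2(x_i,x_j)=\min_{\sigma\in\mathfrak S_N}\rho_N(z_i,\sigma z_j).$$
For $i\ne j$, choose minimizers $\sigma_{ij}$ with $\sigma_{ji}=\sigma_{ij}^{-1}$.

Form a network on $V\times\mathfrak S_N$, with $A\times\mathfrak S_N$ in the role of $A$, by joining $(i,\gamma)$ to $(j,\gamma\sigma_{ij})$ with weight $h_{ij}$. Apply (5.6) to the map $(i,\gamma)\mapsto\gamma z_i$. The right side is $N!$ times the right side for $x$.

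By uniqueness of harmonic extensions, $\sum_\gamma\psi_{(a,\gamma)}(i,\gamma')=\psi_a(i)$. Hence $\sum_{\gamma,\gamma'}c_{(a,\gamma)(a',\gamma')}=N!\,c_{aa'}$. Since $\rho_N(\gamma z_a,\gamma'z_{a'})\ge W_2(x_a,x_{a'})$, the left side is at least $N!$ times the left side for $x$. ∎

By Lemma 14, Theorems 1 and 2 are special cases of the following statement.

**Proposition 15.** *Let $X$ have $T_p(\Lambda)$, with $\Lambda\ge1$. Let $A\subset X$ be nonempty and $f:A\to S$ be $L$-Lipschitz. If $Z=f(A)$ satisfies (V) and (C), then $f$ has an extension $g:X\to\overline{\mathrm{Bar}(Z)}$ such that*
$$\omega\big(d(g(i),g(j))\big)\le D_{ij}:=\big(\Lambda L\rho(i,j)\big)^p,\qquad i,j\in X.\tag{5.7}$$

*Proof.* For pairs in $A$, (5.7) follows from (5.1).

Suppose first that $X=V=A\sqcup U$ is finite, with $U\neq\emptyset$. Let $\mathcal E$ be the set of unordered pairs of distinct points that are not both in $A$, and let $m=|\mathcal E|$. For $0<\eta<1/m$, let $\mathcal H$ consist of the networks with
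$$h_e\ge\eta\quad(e\in\mathcal E),\qquad\sum_{e\in\mathcal E}h_e=1.$$
Take $h$ and $y$ from Lemma 13. By (5.4), the Lipschitz bound on $f$, and (5.6), we have $\sum_eh_er_e\le0$.

Since $h$ is a maximizer, $\sum_eh'_er_e\le0$ for every $h'\in\mathcal H$. Choosing $h'=\eta+(1-m\eta)\mathbf 1_{\{e_0\}}$ gives, for each $e_0\in\mathcal E$,
$$(1-m\eta)\,r_{e_0}\le-\eta\sum_er_e\le\eta\sum_eD_e.$$
Let $\eta\to0$. Since $\mathrm{Bar}(Z)$ is compact, a subsequence of the maps $y$ converges, and its limit satisfies (5.7).

In general, fix $a_0\in A$. Put $C_a=\{f(a)\}$ for $a\in A$ and, for $u\notin A$,
$$C_u=\big\{y\in\overline{\mathrm{Bar}(Z)}:\ \omega(d(y,f(a_0)))\le D_{ua_0}\big\}.$$
These sets are nonempty, and they are compact by (C) and Lemma 12. Each inequality (5.7) defines a closed subset of $\prod_{i\in X}C_i$. The finite case, applied to finite subsets of $X$ containing $a_0$, shows that these closed sets have the finite intersection property. Tychonoff's theorem concludes the proof. ∎

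### 5.2 Proof of Proposition 4

Integrating the hypothesis gives
$$F_P(m)+G\le(1-s)F_P(y_0)+sF_P(y_1).$$
Take $s=1/2$, and let $y_0,y_1$ be terms of a minimizing sequence. Then $G\to0$ as both indices grow, so in either case the sequence is Cauchy. Its limit $b(P)$ minimizes $F_P$.

Now take $y_0=b(P)$ and $y_1=b$. This gives $G\le s(F_P(b)-F_P(b(P)))$. In case (a), divide by $s$ and let $s\to0$. In case (b), the first term of $G$ shows that $m\to b(P)$ as $s\to0$, and the second term then gives (V). ∎

### 5.3 Proof of Corollary 6

Applying (A.1) to two-point measures gives case (b) of Proposition 4, with $\beta=1$ and $K=C^p$. Part (i) follows from Theorem 2.

For (ii), let $\pi,Q,t$ and $(x_i)$ be as in (A.2). By reversibility, we may discard the states with $\pi_i=0$. Let $U$ be the set of remaining states and $A=\{i':i\in U\}$ a copy of it. Set
$$f(i')=x_i,\qquad h_{ii'}=h_{i'i}=\pi_i,\qquad h_{ij}=t\pi_iQ_{ij}\quad(i\ne j\text{ in }U),$$
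with all other weights zero. By (5.2), the coefficients $c$ of this network are $\pi_iR_{ij}$. Lemma 13 with $\mathcal H=\{h\}$ gives points $y_i$ for which the left side of (A.2) is at most
$$C^p\sum_{n\ge0}\frac{t^n}{(1+t)^{n+1}}E(n)^p.\tag{5.8}$$

Let $\bar E^p=t^{-1}\sum_{s=1}^tE(s)^p$. Stationarity and Minkowski's inequality give $|E(n+s)-E(n)|\le E(s)$. Averaging $E(t)\le E(s)+E(t-s)$ over $1\le s\le t$ gives $E(t)\le2\bar E$. Averaging
$$E(n)\le E(s)+\lfloor(n+s)/t\rfloor E(t)+E\big((n+s)\bmod t\big)$$
in the same way gives $E(n)\le(4+2n/t)\bar E$. Under the geometric law of mean $t$, the $p$-th moment of $n/t$ is bounded uniformly in $t\ge1$. Hence (5.8) is at most $(c_pC\bar E)^p$. ∎

### 5.4 Proof of Theorem 9

(i) Let $\chi(t)=t^2$ for $|t|\le1$ and $\chi(t)=2|t|-1$ otherwise. Define
$$\varphi(t)=t^2+(K-1)\chi(t),\qquad d(s,t)=\sqrt{\varphi(s-t)}.$$
On $(0,\infty)$, the function $\sqrt\varphi$ is increasing and $\sqrt{\varphi(t)}/t$ is nonincreasing, so $d$ is a metric. It satisfies $|s-t|\le d(s,t)\le\sqrt K|s-t|$. Since $\chi$ is convex, so is $b\mapsto F_P(b)-b^2$. Hence
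$$F_P(b)-F_P(b(P))\ge|b-b(P)|^2\ge d(b,b(P))^2/K.$$

Let $X$ be the Euclidean line, and let $f$ be the identity on $A=\{0,T\}$. Its Lipschitz constant is $\sqrt{\varphi(T)}/T$, which tends to $1$ as $T\to\infty$. But $d(s,t)=\sqrt K|s-t|$ when $|s-t|\le1$, so every path from $0$ to $T$ has $d$-length at least $\sqrt K\,T$. Every extension therefore has Lipschitz constant at least $\sqrt K$.

(ii) Let $q=2/\beta>2$. For $x,y_0,y_1\in S$, put $m=(y_0+y_1)/2$, $a_i=\|x-y_i\|$ and $\mu=\|x-m\|$. Then $\mu\le(a_0+a_1)/2$. Choose $B$ such that $Bt^2-t^q$ is convex and nondecreasing on $[0,2]$. Clarkson's inequality and this choice give
$$\Big\|\frac{y_0-y_1}2\Big\|^q\le\frac{a_0^q+a_1^q}2-\mu^q\le B\Big(\frac{a_0^2+a_1^2}2-\mu^2\Big).$$
Integrate in $x$. As in Section 5.2, $b(P)$ exists. Taking $y_0=b(P)$ and $y_1=b$ gives $\|b-b(P)\|^q\le2^{q-1}B(F_P(b)-F_P(b(P)))$, which is (V).

The lower bound uses an averaging argument in the spirit of Johnson and Lindenstrauss (1984) and Naor (2001). Fix $\eta>0$ with
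$$\Omega(2\eta^{1/q})+2\eta^{1/q}\le\tfrac12,$$
and set $\sigma=\eta^{1/q-1/2}$. For $\epsilon\in\{-1,1\}^n$, let
$$u_\epsilon=\sigma n^{-1/2}\epsilon\in\ell_2,\qquad y_\epsilon=n^{-1/q}\epsilon\in S.$$
If $\epsilon$ and $\epsilon'$ differ in a fraction $\theta$ of their coordinates, then $\|u_\epsilon-u_{\epsilon'}\|=2\sigma\theta^{1/2}$ and $\|y_\epsilon-y_{\epsilon'}\|=2\theta^{1/q}$.

Take a maximal family of sign vectors whose pairwise fractions are at least $\eta$. On it, $u_\epsilon\mapsto y_\epsilon$ is $1$-Lipschitz. Let $g$ be an extension with modulus $\Omega$. By maximality and the choice of $\eta$, we have $\|g(u_\epsilon)-y_\epsilon\|\le1/2$ for every $\epsilon$. Hölder's inequality gives
$$\frac1n\sum_{i=1}^n\epsilon_i\,g_i(u_\epsilon)\ge\frac12n^{-1/q}.$$
Average over $\epsilon$, pairing in the $i$-th term the sign vectors that differ only in coordinate $i$. The average of the left side is at most $\frac12\Omega(2\sigma n^{-1/2})$. Thus $\Omega(2\sigma n^{-1/2})\ge n^{-1/q}$ for all $n$, and the claim follows by monotonicity. ∎

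### 5.5 Proof of Theorem 10

Choose $\varepsilon\in(0,1/8)$ with $(1+2\varepsilon)^2\le C^2(1-8\varepsilon)$, and put $r=2-8\varepsilon$. Given a subspace $Y\subset\ell_r^N$ and $\eta\in(0,1/2)$, define
$$\chi(t)=\varepsilon(|t|-\eta)_+^2,$$
$$S(Y,\eta)=\big\{(t,x)\in[-1,1]\times\ell_r^N:\ \|x\|\le1,\ \operatorname{dist}(x,Y)\le\chi(t)\big\}.$$
Equip this compact set with the metric given by $d^2=|t-t'|^2+\|x-x'\|^2$.

**Step 1: $S(Y,\eta)$ is $2$-barycentric with constant $C$.** Let $\nu$ be a measure on $S(Y,\eta)$ with linear mean $(\bar t,\bar x)$. Set
$$v=\int|t-\bar t|^2d\nu\le1,\qquad\sigma^2=v+\int\|x-\bar x\|^2d\nu.$$
The functions $\operatorname{dist}(\cdot,Y)$ and $\varepsilon t^2-\chi(t)$ are convex, so $\operatorname{dist}(\bar x,Y)\le\chi(\bar t)+\varepsilon v$. Move $\bar x$ by at most $\varepsilon v$ towards a nearest point of $Y$, and then retract radially onto the unit ball. This produces a point $m=(\bar t,x')\in S(Y,\eta)$ with $\|x'-\bar x\|\le2\varepsilon v$.

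In $\ell_r$, one has $\|w+y\|^2+\|w-y\|^2\ge2\|w\|^2+2(r-1)\|y\|^2$ (Ball et al., 1994). Thus $s\mapsto\|w+sy\|^2-(r-1)s^2\|y\|^2$ is convex. Apply its tangent inequality at $s=0$, with $w=\xi-\bar x$ and $y=\bar x-x$, and integrate. The linear term vanishes, leaving
$$\|\xi-\bar x\|^2+(r-1)(\sigma^2-v)\le\int\|\xi-x\|^2d\nu.$$
For $z=(\tau,\xi)\in S(Y,\eta)$, we also have $\|\xi-x'\|^2\le\|\xi-\bar x\|^2+8\varepsilon v$. Since $r-1=1-8\varepsilon$, it follows that
$$d(z,m)^2+(1-8\varepsilon)\sigma^2\le\int d(z,\cdot)^2d\nu.$$
Finally, $v\le\sigma$, so $\int d(m,\cdot)^2d\nu\le(1+2\varepsilon)^2\sigma^2$. This proves (A.1).

**Step 2: a Lipschitz barycenter map gives an approximate retraction onto $Y$.** Let $n\ge1$ be an integer. Suppose that $S(Y,\eta)$ has a barycenter map $\mathfrak B$ that is $n$-Lipschitz for $W_n$. On the set
$$\mathcal D=\{x:\|x\|\le1,\ \operatorname{dist}(x,Y)\le\varepsilon\eta^2\},$$
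define, for $s\in[0,1]$,
$$(\tau_s(x),\xi_s(x))=\mathfrak B\big((1-s)\delta_{(-2\eta,x)}+s\delta_{(2\eta,x)}\big).$$
This point is $n$-Lipschitz in $x$, and moves by at most $4n\eta|s-s'|^{1/n}$ between times $s$ and $s'$. In particular, $\|\xi_s(x)-x\|\le4n\eta$.

Let $w_s(x)=(1-|\tau_s(x)|/\eta)_+$, which is $(n/\eta)$-Lipschitz in $x$. Whenever $w_s(x)>0$, we have $\xi_s(x)\in Y$. Since $\tau_s(x)$ runs from $-2\eta$ to $2\eta$, it vanishes at some time $s_0$, and $w_s(x)\ge1/2$ for $|s-s_0|\le(8n)^{-n}$. Hence
$$\int_0^1w_s(x)\,ds\ge w_*:=\tfrac12(8n)^{-n}.$$
Normalize $w_s(x)$ to a probability density $\bar w_s(x)$ on $[0,1]$, and put
$$J(x)=\int_0^1\bar w_s(x)\,\xi_s(x)\,ds\in Y.$$
Then $\|J(x)-x\|\le4n\eta$. Moreover,
$$J(x)-J(x')=\int_0^1\bar w_s(x)\big(\xi_s(x)-\xi_s(x')\big)ds+\int_0^1\big(\bar w_s(x)-\bar w_s(x')\big)\big(\xi_s(x')-x'\big)ds,$$
and $\int_0^1|\bar w_s(x)-\bar w_s(x')|\,ds\le2n\|x-x'\|/(\eta w_*)$. So $J$ is Lipschitz with constant $L_n=n+8n^2/w_*$, which depends only on $n$.

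**Step 3: linearization.** We average and differentiate, following the idea of Lindenstrauss (1964). Fix a smooth probability density $\zeta$ on $Y$, supported in the ball of radius $1/2$. For $\|x\|<\varepsilon\eta^2$, set
$$\bar J(x)=\int_YJ(x+y)\zeta(y)\,dy.$$
By Rademacher's theorem, $\bar J$ has a derivative $T:\ell_r^N\to Y$ at some point $x$, and $\|T\|\le L_n$. For $e\in Y$ and small $s$, a change of variables gives
$$\bar J(x+se)-\bar J(x)-se=\int_Y\big(J(x+y)-x-y\big)\big(\zeta(y-se)-\zeta(y)\big)\,dy.$$
Therefore $\|Te-e\|\le4n\eta\int_Y|\partial_e\zeta|$.

If the map $\mathfrak B$ of Step 2 existed for every $\eta$, a limit of these operators as $\eta\to0$ would be a projection onto $Y$ of norm at most $L_n$. However, for $r\ne2$, the least norm of a projection from $\ell_r^N$ onto $Y$ is unbounded as $N$ and $Y$ vary (Murray, 1937). So for every $n$, some space $S_n=S(Y,\eta)$ has no barycenter map that is $n$-Lipschitz for $W_n$.

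**Step 4: the product.** Let $S=\prod_nS_n$, with $d^2=\sum_n4^{-n}d_n^2$. This space is compact, and summing (A.1) over the coordinates shows that it is $2$-barycentric with constant $C$.

Each rescaled factor is a $1$-Lipschitz retract of $S$. A barycenter map on $S$ that is $\Gamma$-Lipschitz for $W_q$ would therefore induce one on each $S_n$, with the same constant. Since $W_q\le W_n$ for $n\ge q$, this contradicts Step 3 when $n\ge\max(\Gamma,q)$. ∎

### 5.6 Proof of Proposition 11

By Lemma 14 (ii) and (iii), the finitely supported probability measures on $S$, with the metric $W_2$, have $T_2(M+2)$. Apply Proposition 15 to the isometry $\delta_x\mapsto x$. ∎

## A Background on Markov type and barycentric spaces

We follow Mendel and Naor (2013). A *barycenter map* on $S$ is any map $\mathfrak B$ from the finitely supported probability measures on $S$ to $S$ such that $\mathfrak B(\delta_x)=x$. Its values need not minimize the functions $F_P$. The space $S$ is *$p$-barycentric with constant $C$* if some barycenter map satisfies, for all $\nu$ and all $x\in S$,
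$$d(x,\mathfrak B(\nu))^p+C^{-p}\int d(\mathfrak B(\nu),y)^p\,d\nu(y)\le\int d(x,y)^p\,d\nu(y).\tag{A.1}$$

Let $Q$ be a finite stochastic matrix, reversible for a probability vector $\pi$. For points $(x_i)$ of a metric space, put
$$E(n)=\Big(\sum_{i,j}\pi_i(Q^n)_{ij}\,d(x_i,x_j)^p\Big)^{1/p}.$$
The space has *Markov type $p$ with constant $M$* if $E(n)^p\le M^pnE(1)^p$ for all such data and all $n\ge1$. It has *metric Markov cotype $p$ with constant $N$* if, for all such data and every integer $t\ge1$, there are points $(y_i)$ with
$$\sum_i\pi_i\,d(x_i,y_i)^p+t\sum_{i,j}\pi_iQ_{ij}\,d(y_i,y_j)^p\le\frac{N^p}t\sum_{s=1}^tE(s)^p.\tag{A.2}$$
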